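# PARETO CALIBRATION BY COUNTING REACHABLE ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score fitted to pairwise comparisons ought to rank $a$ above $b$ when every comparison between the two favors $a$. Minimizing a convex margin loss can break this requirement, known as Pareto optimality (PO). Anonymous (2026) characterize when it holds: all minimizing sequences are eventually PO if and only if the loss is calibrated at each unanimous comparison on a directed cycle. We give a two-paragraph proof of this theorem under its original hypotheses. The proof adds one fixed function to the score, namely the number of alternatives reachable from each alternative. A single inequality then shows that any comparison where calibration fails lies on a cycle. The same perturbation argument bounds the total mass of violated acyclic comparisons and extends the characterization to linear score classes.

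## 1 INTRODUCTION

Ranking and reward modeling both fit a score $h$ to observations of the form "$a$ is preferred to $b$", usually by minimizing a surrogate loss of the margin $h(a)-h(b)$. Pareto optimality (PO) asks the fitted score to agree with the data on every pair whose comparisons all point the same way. Even this weak requirement can fail for standard losses (Ge et al., 2024; Hollender & Kraiczy, 2026).

Anonymous (2026) introduce Pareto calibration, which asks that violating a unanimous comparison on a directed cycle keep the risk bounded away from its infimum. Their main result, Theorem 4.1, states that this condition is equivalent to PO along all minimizing sequences. The substance of the theorem is that comparisons lying on no cycle need not be tested. They handle these comparisons through a separate quantitative lemma, which rests on shifting the score across a cut.

We prove the theorem without that lemma. Let $r(x)$ count the alternatives reachable from $x$. Replacing $h$ by $h+r$ makes no comparison more costly. If $h$ violates $a\to b$, the replacement saves a fixed positive amount unless $r(a)=r(b)$, and that equality means that $b$ reaches $a$. One bounded perturbation thus serves every edge, every score and every admissible loss.

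Section 3 states the theorem and compares the two arguments. Appendix A contains the complete proof, which invokes no earlier result on calibration. Section 4 records two by-products on which that proof does not depend.

## 2 PRELIMINARY

We use the setting of Anonymous (2026). Let $\mathcal X$ be a finite set of alternatives, with finite weights $\rho_{ab}\ge 0$ and $\rho_{aa}=0$. The support graph $G$ has vertex set $\mathcal X$ and edge set $E:=\{(a,b):\rho_{ab}>0\}$. We also write an edge as $a\to b$.

Let $\mathcal H_{\rm all}$ be the set of all scores $h:\mathcal X\to\mathbb R$. The margin of $h$ on $e=(a,b)$ is $m_e(h):=h(a)-h(b)$. For a loss $\phi:\mathbb R\to\mathbb R$ that is bounded below, put

$$L(h):=\sum_{e\in E}\rho_e\,\phi\big(m_e(h)\big),\qquad L^\star:=\inf_{h\in\mathcal H_{\rm all}}L(h)>-\infty .$$

A sequence $\{h_n\}$ is *minimizing* if $L(h_n)\to L^\star$.

**Definition 2.1** (Unanimous and cyclic edges). *An edge $a\to b$ is unanimous if $\rho_{ba}=0$, and $E_U$ denotes the set of such edges. An edge $a\to b$ is cyclic if $a$ can be reached from $b$ by a directed path in $G$, and acyclic otherwise.*

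**Definition 2.2** (Asymptotic PO). *A sequence $\{h_n\}$ is asymptotically PO if, for all sufficiently large $n$, every $e\in E_U$ has $m_e(h_n)>0$.*

Calibration compares the best risk overall with the best risk among the scores that violate an edge. Denote the set of these scores by $\mathcal C_e:=\{h\in\mathcal H_{\rm all}:m_e(h)\le 0\}$.

**Definition 2.3** (Pareto calibration). *An edge $e$ is calibrated if $\inf_{\mathcal C_e}L>L^\star$, and uncalibrated if $\inf_{\mathcal C_e}L=L^\star$. The pair $(\rho,\phi)$ is Pareto calibrated if all cyclic unanimous edges are calibrated.*

Convexity enters only through the familiar fact that a convex function has nondecreasing increments:

$$\phi(m)-\phi(m+k)\ \ge\ \phi(0)-\phi(k)\qquad\text{for } m\le 0\le k. \tag{1}$$

To check it, choose $\lambda\in[0,1]$ with $0=\lambda m+(1-\lambda)k$. Then $m+k=(1-\lambda)m+\lambda k$, and the two convexity inequalities add up to Equation 1.

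## 3 WHERE CAN CALIBRATION FAIL?

Calibration can fail only on a cycle, and this is what makes the following characterization true.

**Theorem 3.1** (Anonymous 2026, Theorem 4.1). *Let $\phi:\mathbb R\to\mathbb R$ be convex, nonincreasing and bounded below, with right derivative $\phi'_+(0)<0$. The following are equivalent: (i) every minimizing sequence is asymptotically PO; (ii) $(\rho,\phi)$ is Pareto calibrated.*

As in the original statement, the loss need not be differentiable or strictly convex, the infimum need not be attained, and $G$ is arbitrary. The mechanism of the proof is already visible on four alternatives.

**Example 3.1.** *Put arbitrary positive weights on $a\to b$, $b\rightleftarrows c$, $c\rightleftarrows a$ and $c\to d$, and take the hinge loss $\phi(\xi)=\max(0,1-\xi)$. The unanimous edges are $a\to b$ and $c\to d$. Counting each alternative as reachable from itself gives $r(a)=r(b)=r(c)=4$ and $r(d)=1$. Adding $r$ raises the margin of $c\to d$ by $3$ and changes no other edge margin. Any score with $h(c)\le h(d)$ therefore improves by at least $\rho_{cd}$, so $c\to d$ is calibrated. Only $a\to b$, where $r$ is tied, remains to be tested.*

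**Comparison with the original argument.** The version of Anonymous (2026) available to us prints no proof of their Theorem 4.1 or of the supporting Lemma 4.1. Their Appendix F identifies the lemma's method as a cut shift, and proves the passage from risk gaps to sequences as Theorem F.1. We therefore compare with the natural completion of that route:

1. For each acyclic edge, construct a cut that this edge crosses and that no edge crosses in the opposite direction.
2. Shift one side by $t$ and track the edges within and across the cut.
3. Let $t\to\infty$ and use the limiting value of $\phi$ to obtain a gap.
4. Combine these gaps with the cyclic ones and pass to minimizing sequences.

Our proof keeps the last step, in contrapositive form. It replaces the first three by one comparison of $h$ with $h+r$, at the price of using Equation 1. It needs no edge-dependent construction, no shift parameter and no limit of the loss at infinity. The original route is also elementary, so the saving is modest in absolute terms. The two arguments are related, since $r$ is a sum of indicators of one-way cuts.

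## 4 CONSEQUENCES OF THE ARGUMENT

### 4.1 Excess Risk

Because $r$ does not depend on the edge, the savings from different edges add up. Scaling $r$ then gives the best constant.

**Proposition 4.1.** *Let $\phi$ be nonincreasing with $\phi_\infty:=\inf\phi>-\infty$, and let $V(h)$ be the set of acyclic edges with $m_e(h)\le0$. Every score $h$ satisfies*

$$L(h)-L^\star\ \ge\ \big(\phi(0)-\phi_\infty\big)\sum_{e\in V(h)}\rho_e .$$

*Equality holds when $G$ has no directed cycle and $h=0$.*

Keeping a single term of the sum recovers Lemma 4.1 of Anonymous (2026).

### 4.2 Linear Score Classes

A cut shift may leave a restricted class $\mathcal H$. For this reason, Theorem F.1 of Anonymous (2026) tests every unanimous edge. When $\mathcal H$ is a linear space, as in linear social choice, our argument identifies a smaller set of edges that suffices.

**Definition 4.1.** *Let $\mathcal H\subseteq\mathcal H_{\rm all}$ be a linear subspace. An edge $e$ is $\mathcal H$-cyclic if there are weights $\lambda_f\ge0$, with $\lambda_e>0$, such that $\sum_{f\in E}\lambda_f m_f(h)=0$ for all $h\in\mathcal H$.*

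**Proposition 4.2.** *Let $\phi$ be as in Theorem 3.1 and let $\mathcal H$ be a linear subspace. Every sequence in $\mathcal H$ with $L(h_n)\to\inf_{\mathcal H}L$ is asymptotically PO if and only if $\inf_{\mathcal H\cap\mathcal C_e}L>\inf_{\mathcal H}L$ for every $\mathcal H$-cyclic $e\in E_U$.*

## 5 RELATED WORK

**Calibration and social choice.** Bartlett et al. (2006) define classification calibration by comparing a sign-constrained infimum with an unconstrained one. Ge et al. (2024) and Hollender & Kraiczy (2026) exhibit failures of PO for restricted reward classes. Pareto calibration and Theorem 3.1 are due to Anonymous (2026), the work closest to ours. The first paragraph of our proof is the argument of their Theorem F.1. We know of no other proof of their characterization.

**Comparison graphs and separating directions.** The role of strong connectivity in the existence of Bradley–Terry estimates goes back to Zermelo (1929) and Ford (1957). Noothigattu et al. (2020) treat more general random utility models, and Zhang (2026) studies the cone of scores with no negative edge margin. Butler & Whelan (2004) already use a score that is constant on strongly connected components and strictly ordered by reachability between them. The count $r$ is one such score. It is the standard finite construction of a utility for a preorder in the sense of Richter (1966) and Peleg (1970), and we claim no novelty for it. Our contribution is to combine one step along $r$ with Equation 1 to prove the characterization.

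**Separable and nonseparable data.** Analyses of boosting and logistic regression split the sample into a separable part and a hard core (Telgarsky, 2012; Mukherjee et al., 2013; Ji & Telgarsky, 2018). Proposition 4.1 is a graph analogue of the resulting risk decomposition, and the $\mathcal H$-cyclic edges are the hard core in Telgarsky's sense.

## 6 CONCLUSION

We proved that Pareto calibration characterizes asymptotic PO by adding the reachability count to the score. An uncalibrated edge must tie this count, and a tie gives a return path. The same argument yields a sharp excess-risk bound for acyclic edges and a characterization for linear score classes.

## A PROOF OF THE CHARACTERIZATION

**Theorem 3.1.** *Let $\phi:\mathbb R\to\mathbb R$ be convex, nonincreasing and bounded below, with right derivative $\phi'_+(0)<0$. The following are equivalent: (i) every minimizing sequence is asymptotically PO; (ii) $(\rho,\phi)$ is Pareto calibrated.*

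*Proof.* An edge $e$ is uncalibrated exactly when $\mathcal C_e$ contains a minimizing sequence. Since $E_U$ is finite, a sequence fails to be asymptotically PO exactly when it has a subsequence in $\mathcal C_e$ for some $e\in E_U$. So (i) says that no unanimous edge is uncalibrated, and it suffices to show that every uncalibrated edge $e=(a,b)$ is cyclic.

Let $R(x)$ be the set of alternatives reachable from $x$, including $x$, and let $r(x):=|R(x)|$. Every edge $x\to y$ has $R(y)\subseteq R(x)$, so adding $r$ to a score lowers no edge margin and raises no term of $L$. Put $k:=m_e(r)\ge0$. For $h\in\mathcal C_e$ and $m:=m_e(h)\le0$, keeping only the term of $e$ and applying Equation 1 gives

$$L(h)-L^\star\ \ge\ L(h)-L(h+r)\ \ge\ \rho_e\big[\phi(m)-\phi(m+k)\big]\ \ge\ \rho_e\big[\phi(0)-\phi(k)\big]. \tag{2}$$

The left side has infimum $0$ over $\mathcal C_e$, so $\phi(k)\ge\phi(0)$. As $\phi$ is nonincreasing with $\phi'_+(0)<0$, this forces $k=0$. Hence $R(b)=R(a)\ni a$, and $e$ is cyclic. □

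## B PROOFS FOR THE CONSEQUENCES

**Proposition 4.1.** *Let $\phi$ be nonincreasing with $\phi_\infty:=\inf\phi>-\infty$, and let $V(h)$ be the set of acyclic edges with $m_e(h)\le0$. Every score $h$ satisfies $L(h)-L^\star\ge(\phi(0)-\phi_\infty)\sum_{e\in V(h)}\rho_e$. Equality holds when $G$ has no directed cycle and $h=0$.*

*Proof.* Let $R$ and $r$ be as in Appendix A. Every edge has $m_e(r)\ge0$. An acyclic edge $e=(a,b)$ has $m_e(r)\ge1$, because $a\in R(a)\setminus R(b)$. For $t>0$, adding $tr$ raises no term of $L$, so

$$L(h)-L^\star\ \ge\ L(h)-L(h+tr)\ \ge\ \sum_{e\in V(h)}\rho_e\big[\phi(0)-\phi(m_e(h)+t)\big].$$

Letting $t\to\infty$ proves the bound. If $G$ has no directed cycle, then $L(tr)\to\phi_\infty\sum_e\rho_e$. This limit is also a lower bound on $L$, so it equals $L^\star$. Since $V(0)=E$ and $L(0)=\phi(0)\sum_e\rho_e$, equality holds at $h=0$. □

**Proposition 4.2.** *Let $\phi$ be as in Theorem 3.1 and let $\mathcal H$ be a linear subspace. Every sequence in $\mathcal H$ with $L(h_n)\to\inf_{\mathcal H}L$ is asymptotically PO if and only if $\inf_{\mathcal H\cap\mathcal C_e}L>\inf_{\mathcal H}L$ for every $\mathcal H$-cyclic $e\in E_U$.*

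*Proof.* The first paragraph of the proof of Theorem 3.1 applies unchanged inside $\mathcal H$. It therefore suffices to show that an edge $e$ with $\inf_{\mathcal H\cap\mathcal C_e}L=\inf_{\mathcal H}L$ is $\mathcal H$-cyclic.

Let $g\in\mathcal H$ have $m_f(g)\ge0$ for all $f\in E$. Since $\mathcal H$ is closed under addition, Equation 2 holds for $h\in\mathcal H\cap\mathcal C_e$ with $g$ in place of $r$, with $k=m_e(g)$, and with $\inf_{\mathcal H}L$ in place of $L^\star$. As before, it forces $m_e(g)=0$.

Farkas' lemma (Schrijver, 1986, Chapter 7) states the following for linear functionals $\ell,\ell_1,\dots,\ell_p$ on a finite-dimensional real vector space: if $\ell\ge0$ wherever all $\ell_i\ge0$, then $\ell$ is a nonnegative combination of the $\ell_i$. Applied on $\mathcal H$ to $\ell=-m_e$ and the functionals $m_f$, it gives $\mu_f\ge0$ with $m_e+\sum_f\mu_fm_f=0$ on $\mathcal H$. Thus $e$ is $\mathcal H$-cyclic. □
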